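# The Omnibus Bias Is a Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The omnibus embedding places the vertices of several networks in one Euclidean space. Draves and Sussman (2020) showed that it is biased when the networks differ, and computed the bias when they differ by diagonal scalings. We ask whether this bias destroys information. We show that it does not, for any collection of random dot product graphs. We first express the population embedding of arbitrary layers as the midpoint of two unfolded spectral embeddings, taken after a skew-symmetric correction. Our main theorem states that the bias, as a function of the edge probability matrices, is a contraction with constant $\cos^2(\pi/8)$. This constant is sharp, and it holds for every number of vertices and layers, every rank and every spectrum. Hence the layers can be recovered from the embedding alone, by an iteration that converges geometrically and amplifies errors by at most $4+2\sqrt2$. We deduce a risk bound that needs no eigengap, and consistent latent position estimates for heterogeneous networks. For many independent layers with a common subspace, the same embedding yields estimates that remove the bias and also reduce the variance.

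## 1 Introduction

A multiplex network records several kinds of relationship among the same entities. A common way to analyze one is to represent every vertex in every layer by a point, and then apply multivariate methods to the points. The random dot product graph (RDPG) of Young and Scheinerman (2007) gives these points a target: each vertex has a latent position, and edge probabilities are inner products of positions.

Several joint embeddings have been studied under this model. The multiple adjacency spectral embedding (Arroyo et al., 2021) estimates a subspace shared by the layers. The unfolded adjacency spectral embedding (Jones and Rubin-Delanchy, 2020) factors the concatenated adjacency matrices into a left and a right point cloud. The omnibus embedding (Levin et al., 2017) returns a single cloud containing every vertex of every layer.

The omnibus theory of Levin et al. (2017) and Pantazis et al. (2022, 2024) concerns layers with equal expectations. Draves and Sussman (2020) treated layers that differ by diagonal scalings of common latent positions. They found an explicit bias that persists as the graphs grow, and interpreted it as one side of a bias-variance tradeoff. They showed that clustering and two-graph testing survive this bias, but concluded that the embedding is unsuitable for estimating latent positions in large graphs. They also reported that the bias loses its interpretable form when the scalings are not diagonal. Gallagher et al. (2021) exhibited a related defect: vertices that behave identically in one layer can be embedded at different points of that layer.

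These results describe how the embedding distorts the layers. We ask the inverse question, which to our knowledge has not been studied. *Can the distortion be undone from the embedding alone, and how much must errors grow when it is?* The embedding discards the negative eigenvalues of the omnibus matrix, which can be as numerous as the positive ones and nearly as large. One might therefore expect any inverse to deteriorate with the number of layers or with their conditioning.

We prove that no such deterioration occurs. Theorem 1 extends the formula of Draves and Sussman to arbitrary layers. Theorem 2, the main result, shows that the bias is a contraction and finds the best constant. Theorems 3 and 4 give estimators computed from the embedding alone. The bias we study is present in noiseless data. It differs from the noise-induced bias of squared adjacency matrices corrected by Lei and Lin (2023) and Xie (2024).

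Section 2 defines the embedding, the model and the bias. Section 3 states the main results, and Section 4 applies them to estimation. Section 5 discusses their limits. Proofs are in the appendices.

## 2 Background & the Model

### 2.1 Omnibus Embedding

Throughout, $m,n\ge2$, and a bar denotes an average over the $m$ layers.

**Definition 2.1.** The *omnibus matrix* of symmetric matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$ is the $mn\times mn$ matrix $\tilde A$ with $(g,h)$ block $(A_g+A_h)/2$. The *$d$-dimensional omnibus embedding* $\hat Z\in\mathbb R^{mn\times d}$ has as columns orthonormal eigenvectors for the $d$ largest positive eigenvalues of $\tilde A$, each multiplied by the square root of its eigenvalue. Zero columns are appended if there are fewer than $d$ positive eigenvalues. We write $\hat Z_g$ for the $g$-th block of $n$ rows.

In the Eigen-Scaling RDPG (ESRDPG) of Draves and Sussman, layer $g$ has edge probabilities $XC_gX^T$ with $C_g$ diagonal and nonnegative. They prove that $\hat Z_g$ concentrates, up to rotation, around $XS_g$, where

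$$S_g=\tfrac12\big(C_gC_*^{-1/2}+C_*^{1/2}\big),\qquad C_*=\Big(\frac1m\sum_gC_g^2\Big)^{1/2}.\tag{1}$$

The latent positions themselves are $XC_g^{1/2}$.

**Example 1.** Their running example has $C_1=I_2$ and $C_2=\mathrm{diag}(1,0)$. The first layer has two communities, separated along the second coordinate, and the second layer is Erdős–Rényi. By (1), that coordinate is scaled by about $1.02$ and $0.42$ instead of $1$ and $0$. The embedding thus shows two communities in a layer that has none.

Nothing has been lost, however. Formula (1) implies $C_*^{1/2}=\bar S^{-1}m^{-1}\sum_gS_g^2$ and $C_g=2S_gC_*^{1/2}-C_*$. ∎

This inversion works one coordinate at a time because the layers commute. We now drop that assumption.

### 2.2 Arbitrary Layers and Their Bias

**Definition 2.2.** Let $\mathcal P$ be the convex cone of tuples $\mathbf P=(P_1,\dots,P_m)$ of symmetric $n\times n$ matrices with $\bar P\succeq0$. Write $\tilde P=\tilde P_+-\tilde P_-$ for the decomposition of the omnibus matrix into positive and negative parts. A *population embedding* of $\mathbf P$ is any $Z$ with $ZZ^T=\tilde P_+$.

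We measure tuples in the Euclidean norm that the omnibus matrix induces:

$$\|\mathbf P\|_\circ^2=\frac{\|\tilde P\|_F^2}{m^2}=\|\bar P\|_F^2+\frac1{2m}\sum_g\|P_g-\bar P\|_F^2 .\tag{2}$$

This lies between $\frac1{2m}\sum_g\|P_g\|_F^2$ and $\frac1m\sum_g\|P_g\|_F^2$.

**Definition 2.3.** The *fitted layers* of an embedding $Z$ are the tuple whose omnibus matrix is nearest to $ZZ^T$ in Frobenius norm. As verified in Appendix A, they are

$$\mathrm{Fit}(Z)_g=Z_g\bar Z^T+\bar ZZ_g^T-\bar Z\bar Z^T.\tag{3}$$

The *omnibus bias* is $\mathrm{Bias}(\mathbf P)=\mathrm{Fit}(Z)-\mathbf P$, where $Z$ is a population embedding of $\mathbf P$.

**Remark 1 (Model Assumptions).** The cone $\mathcal P$ contains every tuple of RDPGs $P_g=X_gX_g^T$, with unrelated latent positions and dimensions. Individual layers may also be indefinite. Some sign condition is necessary, since the embedding of identical layers ignores their negative eigenvalues.

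**Remark 2 (Identifiability).** An embedding is determined only up to a rotation common to all layers, so we compare embeddings through their Gram matrices $ZZ^T$. We do not distinguish embeddings that differ by rotation or by zero columns.

| Symbol | Meaning |
|---|---|
| $\mathcal V$, $D$ | The sum of the column spaces of the $P_g$, and its dimension |
| $\lambda_1\ge\lambda_2\ge\cdots$ | The positive eigenvalues of $\tilde P/m$ |
| $\tau_d$ | The truncation error $(\sum_{i>d}\lambda_i^2)^{1/2}$ |
| $\gamma$ | $\cos^2(\pi/8)=(2+\sqrt2)/4\approx0.854$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Spectral, Frobenius and nuclear norms |
| $C$ | A universal constant, not always the same one |

*Table 1: Notation.*

## 3 Theoretical Results

### 3.1 Main Results

We first identify what the omnibus embedding estimates. For a skew-symmetric $n\times n$ matrix $\Xi$, put

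$$K(\Xi)=\Big(\frac1m\sum_g(P_g+\Xi)^T(P_g+\Xi)\Big)^{1/2}.$$

Negative powers of a singular matrix are taken on its range.

**Theorem 1.** Let $\mathbf P\in\mathcal P$. Then $\tilde P_+$ has rank $D$, and $\operatorname{tr}K(\Xi)$ has a unique minimizer $\Xi$ among skew-symmetric matrices. With $K=K(\Xi)$, a population embedding is

$$Z_g=\tfrac12\big[(P_g+\Xi)K^{-1/2}+K^{1/2}\big].\tag{4}$$

Moreover, $\Xi=0$ if and only if $\bar P$ commutes with $\sum_gP_g^2$.

*Proof.* See Appendix B. ∎

For an ESRDPG with $X^TX$ diagonal, (4) reduces to (1). In general, the failure of the layers to commute is absorbed by one matrix $\Xi$, which solves a convex problem.

The two terms of (4) have a familiar meaning. Up to rotation and the scale factors $m^{\pm1/4}$, $K^{1/2}$ and $(P_g+\Xi)K^{-1/2}$ are the left and right unfolded embeddings of the matrices $(P_g+\Xi)^T$. The omnibus embedding is their midpoint. Our question is whether the midpoint retains the information held by the two endpoints.

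Taking the negative part of a symmetric matrix is 1-Lipschitz in Frobenius norm, and so the bias is 1-Lipschitz. That bound would allow a change in the layers to be cancelled completely by the change in the bias. The main theorem excludes this by a universal margin.

**Theorem 2.** For all $m$, $n$ and $\mathbf P,\mathbf P'\in\mathcal P$,

$$\|\mathrm{Bias}(\mathbf P)-\mathrm{Bias}(\mathbf P')\|_\circ\le\cos^2(\pi/8)\,\|\mathbf P-\mathbf P'\|_\circ .$$

The constant is optimal for every $m$ and $n$. Even for Erdős–Rényi layers, no smaller constant holds for all $m$.

*Proof.* See Appendix C. ∎

The extremal examples are scalar, so noncommuting layers are no worse than commuting ones. The proof of the upper bound rests on a trace inequality of Wigner–Yanase–Lieb type, which is where we use that the graphs are undirected.

**Corollary 1.** If $Z$ and $Z'$ are population embeddings of $\mathbf P,\mathbf P'\in\mathcal P$, then

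$$\sin^2(\pi/8)\,\|\tilde P-\tilde P'\|_F\le\|ZZ^T-Z'Z'^T\|_F\le\|\tilde P-\tilde P'\|_F .$$

*Proof.* See Appendix D. ∎

### 3.2 Theoretical Ramifications

A contractive bias can be removed by repeatedly subtracting the bias of the current estimate. This is the principle of iterative bias correction (Kuk, 1995). By (2), the nearest point of $\mathcal P$ to a tuple $\mathbf Q$ is given by $\mathrm{Proj}(\mathbf Q)_g=Q_g+(\bar Q)_-$.

**Corollary 2.** Let $\hat Z$ be any matrix with $mn$ rows. The iteration

$$\mathbf P^{(0)}=0,\qquad\mathbf P^{(j+1)}=\mathrm{Proj}\big(\mathrm{Fit}(\hat Z)-\mathrm{Bias}(\mathbf P^{(j)})\big)\tag{5}$$

has a limit $\hat{\mathbf P}$, and $\|\mathbf P^{(j)}-\hat{\mathbf P}\|_\circ\le\gamma^j\|\hat{\mathbf P}\|_\circ$. For every $\mathbf P\in\mathcal P$,

$$\|\hat{\mathbf P}-\mathbf P\|_\circ\le(4+2\sqrt2)\,\frac{\|\hat Z\hat Z^T-\tilde P_+\|_F}{m}.\tag{6}$$

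*Proof.* See Appendix D. ∎

We call $\hat{\mathbf P}$ the *debiased estimate*. It uses no adjacency matrices and has no tuning parameters. Applied to a population embedding, it returns the layers exactly. If $\hat Z$ has $d$ columns, all iterates are supported on the span of the columns of the $\hat Z_g$, so (5) can be run with layers of size at most $md\times md$.

The next example shows why these statements concern Gram matrices and not coordinates.

**Example 2.** Take two rank-one layers whose latent position vectors are $e_1\pm\epsilon e_2$, where $e_1,e_2$ are orthonormal. In this basis $\bar P=\mathrm{diag}(1,\epsilon^2)$ and $\frac12(P_1^2+P_2^2)=(1+\epsilon^2)\bar P$. Theorem 1 gives $\Xi=0$ and $K=\sqrt{1+\epsilon^2}\,\mathrm{diag}(1,\epsilon)$. As $\epsilon\downarrow0$,

$$\|Z_1-Z_2\|_F=\tfrac12\|(P_1-P_2)K^{-1/2}\|_F\sim\sqrt\epsilon .$$

The latent positions differ by only $2\epsilon$. Thus the coordinates can magnify a difference between layers without bound, while the Gram matrix distorts distances by a factor of less than seven. ∎

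## 4 Statistical Consequences

We now apply these results to observed graphs. We write $\mathbf A\sim\mathrm{Bern}(\mathbf P)$ if each $A_g$ is symmetric with zero diagonal and has independent $\mathrm{Bernoulli}((P_g)_{ij})$ entries above the diagonal. The layers may depend on each other arbitrarily. We assume that all entries of all $P_g$ lie in $[0,\rho]$, where $\rho\le1$ and $n\rho\ge\log n$.

### 4.1 Latent Position Estimation

**Theorem 3.** Let $\mathbf P\in\mathcal P$ and $d\ge1$. Let $\hat{\mathbf P}$ be the debiased estimate computed from the $d$-dimensional omnibus embedding of any symmetric $A_1,\dots,A_m$. Then

$$\|\hat{\mathbf P}-\mathbf P\|_\circ\le(4+2\sqrt2)\big(\tau_d+\sqrt{8d}\,\delta\big),\qquad\delta^2=\frac1m\sum_g\|A_g-P_g\|^2.\tag{7}$$

If $\mathbf A\sim\mathrm{Bern}(\mathbf P)$, then

$$\mathbb E\,\frac1m\sum_g\|\hat P_g-P_g\|_F^2\le C\,(dn\rho+\tau_d^2).$$

Furthermore, $\tau_d^2\le m^{-1}\sum_g\|P_g-HP_g\|_F^2$ for every orthogonal projection $H$ of rank at most $d$.

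*Proof.* See Appendix D. ∎

The term $dn\rho$ is the usual error bound for a rank-$d$ spectral estimate of a single graph. No eigengap, condition number or factor of $m$ appears. The embedding dimension may also be misspecified. Taking $d>D$ costs only the factor $d/D$ in the bound. Taking $d<D$ costs at most a constant times the error of the best common-subspace approximation.

**Corollary 3.** Let $\mathbf A\sim\mathrm{Bern}(\mathbf P)$, where $P_g=X_gX_g^T$ with $X_g\in\mathbb R^{n\times d_g}$ and $X_g^TX_g\succeq\alpha_0n\rho I$ for some $\alpha_0>0$. Let $d\ge D$, and let $\hat X_g$ be the spectral embedding of $\hat P_g$ from its $d_g$ largest positive eigenvalues. Then

$$\mathbb E\,\frac1{mn}\sum_g\min_{W\text{ orthogonal}}\|\hat X_gW-X_g\|_F^2\le\frac{Cd}{\alpha_0n}.$$

*Proof.* See Appendix D. ∎

For bounded $d$ and $1/\alpha_0$, the omnibus embedding therefore determines the latent positions at the rate $n^{-1/2}$, although its own rows are inconsistent for them.

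### 4.2 Variance Reduction

When independent layers share a low-dimensional subspace, as in the ESRDPG, one would like the error to fall as $m$ grows. The raw embedding achieves little of this. For identically distributed layers its limiting covariance is $(m+3)/(4m)$ times that of a single-graph embedding (Levin et al., 2017).

Let $\hat H$ be the orthogonal projection onto the column space of $\hat Y=m^{-1}\sum_g\hat Z_g$, and define the *pooled estimate* $\check P_g=\hat HA_g\hat H$. Arroyo et al. (2021) use estimates of this form with a different subspace estimate. The point here is that the omnibus embedding already contains $\check P_g$.

**Theorem 4.** The pooled estimate is a function of $\hat Z$ alone. With $\hat\Lambda=\hat Z^T\hat Z/m$, and $\hat Y^\dagger$ the pseudoinverse,

$$\check P_g=(\hat Y^\dagger)^T\big(\hat Y^T\hat Z_g\hat\Lambda+\hat\Lambda\hat Z_g^T\hat Y-\hat\Lambda^2\big)\hat Y^\dagger.\tag{8}$$

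Suppose that $\mathbf P\in\mathcal P$, that $\mathbf A\sim\mathrm{Bern}(\mathbf P)$ has independent layers, and that $d=D\ge1$. With $\alpha=\lambda_d/(n\rho)$,

$$\mathbb E\,\frac1m\sum_g\|\check P_g-P_g\|_F^2\le C\Big(\frac{dn\rho}{\alpha^2m}+\frac d{\alpha^4}+d^2\rho\Big).$$

*Proof.* See Appendix D. ∎

Suppose $d$, $1/\alpha$ and $1/\alpha_0$ are bounded. The proof of Corollary 3 then gives latent positions with mean squared error $O(1/(mn)+1/(n^2\rho))$. The raw embedding has variance of order $1/n$ and, for unequal layers, a persistent bias. In this regime one can remove the bias and reduce the variance together, without returning to the graphs.

Formula (8) also gives an elementary proof that a population embedding determines the layers. It cannot replace (5), because it does not have the stability (6).

**Example 3.** Let $P_1=xx^T$ and $P_2=2x'x'^T$, where $x,x'$ are unit vectors at angle $\epsilon$. Embed these noiseless layers with $d=1$. At $\epsilon=0$, the matrix $\tilde P$ is invertible on $\mathbb R^2\otimes x$, with one positive eigenvalue. For small $\epsilon$, its compression to the orthogonal complement is $O(\epsilon^2)$ and its off-diagonal block is $O(\epsilon)$. Taking a Schur complement gives $\tau_1=O(\epsilon^2)$.

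By (7), the debiased estimate has error $O(\epsilon^2)$. The pooled estimate puts both layers on one line, so its error is at least of order $\epsilon$. ∎

## 5 Discussion

The population omnibus embedding is a bi-Lipschitz encoding of the layers, with universal constants. This gives a general explanation for the finding of Draves and Sussman that inference can succeed despite the bias. By Theorem 3, every Lipschitz functional of the edge probabilities can be estimated from the embedding with controlled error.

Two limitations remain. First, our bounds are averages over vertices and layers, and we do not prove row-wise bounds or a central limit theorem for the debiased estimate. Second, our guarantee of exact inversion requires $d\ge D$. For unrelated layers $D$ can grow linearly in $m$, and Theorem 3 is then weaker than the bound obtained by embedding each graph separately.

Our proof uses the zero block in the reduced form (9) below, which is special to the classical omnibus matrix. It would be interesting to know which of the generalized omnibus matrices of Pantazis et al. (2022) also have a contractive bias.

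## Appendix A: Analysis Layout

We write $(x;y)$ for vertical stacking, $\mathrm{sym}\,X=(X+X^T)/2$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$.

We first verify (3). For a symmetric block matrix $G$ and a tuple $\mathbf Q$,

$$\langle G,\tilde Q\rangle=\sum_g\Big\langle Q_g,\ \mathrm{sym}\sum_hG_{gh}\Big\rangle .$$

So $ZZ^T-\tilde F$ is orthogonal to all omnibus matrices exactly when $F_g+\bar F=2\,\mathrm{sym}(Z_g\bar Z^T)$ for all $g$. The solution is (3).

Next we change basis. Let $O$ be an $m\times m$ orthogonal matrix with first column $m^{-1/2}\mathbf 1$. The matrix $m^{-1/2}(O\otimes I)^T$ sends $\mathbf 1\otimes I$ to $E=(I;0)$. It sends $(P_1+\Xi;\dots;P_m+\Xi)$ to

$$R_\Xi=(\bar P+\Xi;\,2B),\qquad B=(B_1;\dots;B_{m-1}),\qquad B_k=\frac1{2\sqrt m}\sum_gO_{g,k+1}P_g .$$

Hence $K(\Xi)^2=R_\Xi^TR_\Xi$, and for every skew-symmetric $\Xi$,

$$M:=\frac1m(O\otimes I)^T\tilde P(O\otimes I)=\mathrm{sym}(R_\Xi E^T)=\begin{pmatrix}\bar P&B^T\\B&0\end{pmatrix}.\tag{9}$$

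The map $\mathbf P\mapsto M$ is an isometry from tuples, with the norm $\|\cdot\|_\circ$, onto the space of matrices (9) with $\bar P$ and all $B_k$ symmetric.

Let $\Pi$ be the orthogonal projection of symmetric matrices onto this space. It keeps the upper left block, symmetrizes each $n\times n$ block of the two off-diagonal parts, and deletes the lower right part. Under the isometry, $\mathrm{Bias}(\mathbf P)$ becomes $\Pi M_+-M=\Pi M_-$.

The argument has three steps.

1. The zero block in (9) lets us choose factors of $M_+$ and $M_-$ that agree in their lower rows. This gives Theorem 1 (Appendix B).
2. In terms of these factors, a sum-of-squares identity bounds the derivative of $\Pi M_-$. This gives Theorem 2 (Appendix C).
3. We combine Theorem 2 with bounds on the noise (Appendix D).

## Appendix B: The Population Embedding

Throughout this appendix, $\bar P\succeq0$.

**Lemma 1.** $M$ has exactly $D$ positive and at most $D$ negative eigenvalues.

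*Proof.* The common kernel of $\bar P$ and $B$ is $\mathcal V^\perp$. The quadratic form of $M$ therefore vanishes on $\mathcal V^\perp\oplus\mathbb R^{(m-1)n}$, which has codimension $D$. This bounds both counts by $D$. At $(v;Bv)$ the form equals $v^T\bar Pv+2\|Bv\|^2$, which is positive for nonzero $v\in\mathcal V$. ∎

The next lemma generalizes the pair of diagonal factors in Appendix B of Draves and Sussman (2020).

**Lemma 2.** There are $r,p\in\mathbb R^{n\times n}$ and $\beta\in\mathbb R^{(m-1)n\times n}$ such that $\kappa=r+p$ is symmetric positive semidefinite and

$$M_\pm=U_\pm U_\pm^T,\qquad U_+=(r;\beta),\qquad U_-=(-p;\beta).$$

They satisfy

$$rr^T-pp^T=\bar P,\qquad\beta\kappa=B,\qquad(r-p)^T(r-p)+4\beta^T\beta=\kappa^2.\tag{10}$$

*Proof.* By Lemma 1, $M_+$ and $M_-$ have factors with $n$ columns. Their lower parts satisfy $\beta_+\beta_+^T=\beta_-\beta_-^T$, by the zero block in (9). After multiplying one factor on the right by an orthogonal matrix, $\beta_+=\beta_-$. By the polar decomposition, a common orthogonal factor then makes $r+p$ positive semidefinite.

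The first two identities in (10) are blocks of $M=M_+-M_-$. Since $U_+^TU_-=0$, we have $(U_++U_-)^T(U_++U_-)=(U_+-U_-)^T(U_+-U_-)$, which is the third. ∎

**Lemma 3.** Let $v\in\mathbb R^n$. If $(v;w)$ is in the range of $M_+$, then $\|v\|\ge\|w\|$. If it is in the range of $M_-$, then $\|v\|\le\|w\|$. In particular, $p^Tp\preceq\beta^T\beta$.

*Proof.* Let $\Gamma=\mathrm{diag}(I_n,-I)$, so that $\Gamma M+M\Gamma=2\,\mathrm{diag}(\bar P,0)\succeq0$. Let the columns of $U$ be an eigenbasis of the range of $M_\pm$, with $MU=\pm U\Lambda$ and $\Lambda\succ0$. Then $J=\pm U^T\Gamma U$ satisfies $J\Lambda+\Lambda J\succeq0$. Evaluating this at the eigenvectors of $J$ gives $J\succeq0$. ∎

**Proof of Theorem 1.** The rank is given by Lemma 1.

*The formula.* Put $Y=U_++U_-$. By (10), $Y^TY=\kappa^2$ and $\mathrm{sym}((r-p)\kappa)=\bar P$. Hence $Y\kappa=R_\Xi$ for a skew-symmetric $\Xi$, and $K=K(\Xi)=\kappa^2$. As $Y$ and $\kappa$ have the same kernel, $Y=R_\Xi K^{-1/2}$. Therefore

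$$U_+=\tfrac12(Y+E\kappa)=\tfrac12\big(R_\Xi K^{-1/2}+EK^{1/2}\big).$$

Multiplying by $\sqrt m\,(O\otimes I)$ gives (4).

*Minimality.* We have $\|M\|_*=\|U_+\|_F^2+\|U_-\|_F^2=\|U_+-U_-\|_F^2=\operatorname{tr}K$. Let $S=\mathrm{sign}(M)$, taken to vanish on $\ker M$. For any skew-symmetric $\Xi'$, (9) and $\|SE\|\le1$ give

$$\operatorname{tr}K=\langle S,M\rangle=\langle SE,R_{\Xi'}\rangle\le\|R_{\Xi'}\|_*=\operatorname{tr}K(\Xi').$$

*Uniqueness.* In the case of equality, $SE$ must send each right singular vector of $R_{\Xi'}$ with nonzero singular value to the corresponding left one. So every minimizer satisfies $R_{\Xi'}=SE\,K(\Xi')$. With the symmetric matrix $T=E^TSE$, this gives

$$\bar P+\Xi'=T\,K(\Xi').\tag{11}$$

We claim that $T\succeq0$. Suppose $Tv=-\theta v$ with $\theta>0$. By (11), $TK+KT=2\bar P\succeq0$, which forces $Kv=0$ and $\bar Pv=0$. Then $R_\Xi v=0$, so $Bv=0$ and $MEv=0$. Hence $Tv=0$, and $v=0$.

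If $\Xi'$ is another minimizer, put $\Delta=K-K(\Xi')$. Then $T\Delta=\Xi-\Xi'$ is skew-symmetric, so $T\Delta+\Delta T=0$. In an eigenbasis of $T$ this reads $(T_{ii}+T_{jj})\Delta_{ij}=0$. Since $T\succeq0$, it follows that $T\Delta=0$ and $\Xi'=\Xi$.

*The commuting case.* If $\Xi=0$, then $\bar P=TK$ is symmetric. So $K$ commutes with $T$, and hence $K^2=m^{-1}\sum_gP_g^2$ commutes with $\bar P$.

Conversely, suppose $\bar P$ commutes with $K_0=K(0)$. Put $X_0=EK_0^{1/2}$ and $Y_0=R_0K_0^{-1/2}$. Then $X_0^TX_0=Y_0^TY_0=K_0$, and $X_0^TY_0=\bar P$ is symmetric. So $V_\pm=(Y_0\pm X_0)/2$ have orthogonal ranges, and $M=V_+V_+^T-V_-V_-^T$. Thus $\|M\|_*=\operatorname{tr}K_0$, and $0$ is the minimizer. ∎

## Appendix C: The Contraction

In this appendix $|\cdot|$ denotes the Frobenius norm. The first lemma is a form of the concavity theorem of Wigner and Yanase (1963) and Lieb (1973). We include a direct proof.

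**Lemma 4.** Let the $B_k$ be symmetric, and let $L\succ0$ satisfy $\sum_kB_k^2\preceq L^2$. For every real square matrix $c$,

$$\sum_k\operatorname{tr}(B_kcB_kc)\le|L^{1/2}cL^{1/2}|^2 .$$

*Proof.* The operators $\Phi(c)=\sum_kB_kcB_k$ and $\Psi(c)=LcL$ are self-adjoint, and $\Psi$ is positive definite. Suppose $\Phi(c)=\theta\Psi(c)$ with $c\ne0$. Multiply on the right by $c'=L^{-1}c^TL$ and take traces. This gives $\theta|Lc|^2=\sum_k\operatorname{tr}(B_kcB_kc')$. By Cauchy–Schwarz, the absolute value of the right side is at most

$$\Big(\sum_k|B_kc|^2\Big)^{1/2}\Big(\sum_k|B_kc'|^2\Big)^{1/2}\le|Lc|\,|Lc'|=|Lc|^2 .$$

So all generalized eigenvalues $\theta$ lie in $[-1,1]$. Consequently $\langle b,\Phi(c)\rangle\le\langle b,\Psi(b)\rangle^{1/2}\langle c,\Psi(c)\rangle^{1/2}$ for all $b$ and $c$. Take $b=c^T$. ∎

**Lemma 5.** Suppose that $\bar P\succeq0$ and that $B$ has full column rank. For any $V\in\mathbb R^{mn\times n}$, the matrix $W=VU_-^T+U_-V^T$ satisfies

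$$|\Pi W|^2\le\gamma\big(|W|^2+2|U_+^TV|^2\big).$$

*Proof.* Write $V=(x;y)$ with $x\in\mathbb R^{n\times n}$. Since $B=\beta\kappa$, both $\kappa$ and $\beta^T\beta$ are invertible.

Replacing $V$ by $V+U_-\Omega$, with $\Omega$ skew-symmetric, changes neither $W$ nor $U_+^TV$. It adds $\frac12(\beta^T\beta\,\Omega+\Omega\,\beta^T\beta)$ to the skew part of $\beta^Ty$, and this can be any skew-symmetric matrix. We may therefore assume that $\beta^Ty$ is symmetric. Define

$$u=\beta x^T,\qquad v=yp^T,\qquad\xi=r^Tx,\qquad\zeta=p^Tx,\qquad\eta=\beta^Ty .$$

Then $U_+^TV=\xi+\eta$ and

$$W=\begin{pmatrix}W_0&(u-v)^T\\u-v&W_1\end{pmatrix},\qquad W_0=-xp^T-px^T,\qquad W_1=y\beta^T+\beta y^T .$$

Both $u$ and $v$ are stacks of $n\times n$ blocks. Let the subscripts $s$ and $a$ denote their blockwise symmetric and skew-symmetric parts. Then

$$|\Pi W|^2=|W_0|^2+2|u_s-v_s|^2,\qquad|W|^2-|\Pi W|^2=|W_1|^2+2|u_a-v_a|^2 .$$

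Since $p^Tp\preceq\beta^T\beta$ by Lemma 3, and $\eta$ is symmetric,

$$|W_0|^2=2|xp^T|^2+2\operatorname{tr}\zeta^2\le2|u|^2+2|\zeta|^2,$$

$$|W_1|^2=2|y\beta^T|^2+2\operatorname{tr}\eta^2\ge2|v|^2+2|\eta|^2 .$$

Let $t=\tan(\pi/8)=\sqrt2-1$, so that $1/\gamma=1+t^2$. The last three displays show that $|W|^2+2|U_+^TV|^2-|\Pi W|^2/\gamma\ge2Q$, where

$$Q=|u_a-v_a|^2+|v|^2+|\eta|^2+|\xi+\eta|^2-t^2\big(|u|^2+|\zeta|^2+|u_s-v_s|^2\big).$$

It remains to show that $Q\ge0$.

We have $\langle u,v\rangle=\operatorname{tr}(x\beta^Typ^T)=\langle\eta,\zeta\rangle$. Hence $Q=Q_1+Q_2$, where

$$Q_1=|u_a-v_a|^2+|v|^2-t^2|u|^2-t^2|u_s-v_s|^2+2t^2\langle u,v\rangle,$$

$$Q_2=|\eta|^2+|\xi+\eta|^2-t^2|\zeta|^2-2t^2\langle\eta,\zeta\rangle .$$

Put $\mu=(\xi+\zeta)/2$ and $\nu=(\xi-\zeta)/2$. We complete squares using

$$1-t^2=2t,\qquad1+t=\sqrt2,\qquad1-t=\sqrt2\,t,\qquad1+t^2=2\sqrt2\,t .$$

The result is

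$$Q_1=2t\,|v_s+tu_s|^2+2|v_a-tu_a|^2-2\sqrt2\,t^2\big(|u_s|^2-|u_a|^2\big),$$

$$Q_2=2|\eta+t\mu+\sqrt2\,t\nu|^2+2t^3|\nu|^2+8t^2\langle\mu,\nu\rangle+2\sqrt2\,t^2|\mu|^2 .$$

Two inequalities finish the proof. First, by (10),

$$4\langle\mu,\nu\rangle=|\xi|^2-|\zeta|^2=\operatorname{tr}(x^T\bar Px)\ge0 .$$

Second, the blocks of $u$ are $B_kc$ with $c=\kappa^{-1}x^T$, and (10) gives $\sum_kB_k^2=\kappa\beta^T\beta\kappa\preceq\kappa^4/4$. Lemma 4 with $L=\kappa^2/2$ yields

$$|u_s|^2-|u_a|^2=\sum_k\operatorname{tr}(B_kcB_kc)\le\tfrac14|x^T\kappa|^2=|\mu|^2 .$$

Thus $Q_1+Q_2\ge0$. ∎

**Proof of Theorem 2.** Let $M$ and $M'$ correspond to $\mathbf P$ and $\mathbf P'$. Put $\Delta=M-M'$ and $M(s)=M'+s\Delta$ for $s\in[0,1]$. Each $M(s)$ corresponds to a point of $\mathcal P$.

The bias is continuous, so we may assume that the block $B_1$ of $M'$ is invertible. Then $\det B_1(s)$ is a nonzero polynomial, and $B(s)$ has full column rank outside a finite set of $s$. Outside that set $M(s)$ has rank $2n$, and by Lemma 1 it has $n$ eigenvalues of each sign. Hence $M(s)_+$ and $M(s)_-$ are smooth there.

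Fix such a point $s_0\in(0,1)$, with factors $U_\pm$ from Lemma 2. Near $s_0$, the matrix

$$U_-(s)=M(s)_-U_-\big(U_-^TM(s)_-U_-\big)^{-1/2}$$

is a smooth factor of the rank-$n$ matrix $M(s)_-$, and $U_-(s_0)=U_-$. Let $V$ be its derivative at $s_0$. The derivative of $M(s)_-$ is then $W=VU_-^T+U_-V^T$, and that of $M(s)_+$ is $\Delta+W$.

Differentiating $M(s)_+U_-(s)=0$ gives $(\Delta+W)U_-=-U_+U_+^TV$. Therefore $\langle\Delta+W,W\rangle=-2|U_+^TV|^2$. By Lemma 5 and $\Pi\Delta=\Delta$,

$$|\Pi W|^2\le\gamma\big(|W|^2+2|U_+^TV|^2\big)=-\gamma\langle\Delta,\Pi W\rangle\le\gamma|\Delta|\,|\Pi W| .$$

So the continuous curve $s\mapsto\Pi M(s)_-$ has speed at most $\gamma|\Delta|$ outside a finite set. This proves the inequality.

*Sharpness.* Fix a unit vector $e$ and numbers $w_g$ with mean zero and mean square one. Consider the layers $P_g=(a+\sqrt2\,bw_g)ee^T$ with $a\ge0$. On this family, $\|\cdot\|_\circ$ is the Euclidean norm of $(a,b)$. Put $k=(a^2+2b^2)^{1/2}$. By (3) and (4), the bias has the same form, with coordinates

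$$\Big(\frac{(k-a)^2}{4k},\ -\frac{b(k-a)}{2k}\Big).$$

For $b>0$, the Jacobian of this map is a continuous function of $a/b$. At $a=0$ it equals

$$\begin{pmatrix}-1/2&\sqrt2/4\\\sqrt2/4&-1/2\end{pmatrix},$$

which has eigenvalue $-\gamma$ in the direction $(1,-1)$. So $\gamma$ is optimal for every $m$ and $n$.

Finally, take $e=n^{-1/2}\mathbf 1$ and Erdős–Rényi layers with edge probabilities $(1/2,1/m,\dots,1/m)$. Small perturbations within the family are again Erdős–Rényi, and $a/b\to0$ as $m\to\infty$. ∎

## Appendix D: Corollaries and Statistical Consequences

**Proof of Corollary 1.** The upper bound holds because $\tilde P\mapsto\tilde P_+$ is the projection onto a closed convex set. For the lower bound, the fitted layers are an orthogonal projection of the Gram matrix, and $\mathrm{Fit}(Z)=\mathbf P+\mathrm{Bias}(\mathbf P)$. By Theorem 2,

$$m^{-1}\|ZZ^T-Z'Z'^T\|_F\ge\|\mathrm{Fit}(Z)-\mathrm{Fit}(Z')\|_\circ\ge(1-\gamma)\|\mathbf P-\mathbf P'\|_\circ .\qquad∎$$

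**Proof of Corollary 2.** The map $\mathrm{Proj}$ is 1-Lipschitz, so (5) iterates a $\gamma$-contraction of $\mathcal P$. Banach's fixed point theorem gives the limit and the rate. If $Z$ is a population embedding of $\mathbf P$, then $\mathbf P=\mathrm{Proj}(\mathrm{Fit}(Z)-\mathrm{Bias}(\mathbf P))$. Comparing the two fixed point equations gives

$$\|\hat{\mathbf P}-\mathbf P\|_\circ\le m^{-1}\|\hat Z\hat Z^T-ZZ^T\|_F+\gamma\|\hat{\mathbf P}-\mathbf P\|_\circ .$$

Since $1/(1-\gamma)=4+2\sqrt2$, this is (6). ∎

For the remaining proofs, put $N_g=A_g-P_g$, and let $\hat M=M+\mathcal E$ be the matrix (9) built from the $A_g$. Applying (9) to the $N_g$ gives $\|\mathcal E\|^2\le\|m^{-1}\sum_gN_g^2\|\le\delta^2$.

We use the following bound of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal, bounded by one in absolute value. If $\sigma^2=\max_i\sum_j\mathbb EX_{ij}^2$, then $\mathbb P(\|X\|\ge C\sigma+s)\le ne^{-s^2/C}$ for $s\ge0$.

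If $\mathbf A\sim\mathrm{Bern}(\mathbf P)$, this applies to the off-diagonal part of $N_g$ with $\sigma^2\le n\rho$. The diagonal part has norm at most $\rho$. Integrating the tail and using $n\rho\ge\log n$ gives

$$\mathbb E\,\delta^4\le\frac1m\sum_g\mathbb E\|N_g\|^4\le C(n\rho)^2.\tag{12}$$

**Proof of Theorem 3.** Let $\hat G$ and $G$ be the rank-$d$ truncations of $\hat M_+$ and $M_+$. Put

$$e=\|\hat G-M_+\|_F=m^{-1}\|\hat Z\hat Z^T-\tilde P_+\|_F .$$

Among positive semidefinite matrices of rank at most $d$, $\hat G$ is nearest to $\hat M$. Comparing it with $G$ gives

$$\|M-\hat G\|_F^2\le\|M-G\|_F^2+2\langle\mathcal E,\hat G-G\rangle .$$

The left side equals $e^2+\|M_-\|_F^2+2\langle\hat G,M_-\rangle$, and its last term is nonnegative. Also $\|M-G\|_F^2=\tau_d^2+\|M_-\|_F^2$. The matrix $\hat G-G$ has rank at most $2d$ and Frobenius norm at most $e+\tau_d$. Hence

$$e^2-\tau_d^2\le2\sqrt{2d}\,\delta\,(e+\tau_d),$$

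so $e\le\tau_d+\sqrt{8d}\,\delta$. Now (6) gives (7), and (2) and (12) give the risk bound.

For the last claim, the $i$-th largest eigenvalue of $\mathrm{sym}\,X$ is at most the $i$-th largest singular value of $X$ (Fan and Hoffman, 1955). By (9) and the Eckart–Young theorem,

$$\tau_d^2\le\sum_{i>d}\sigma_i(R_0)^2\le\|R_0(I-H)\|_F^2=\frac1m\sum_g\|P_g-HP_g\|_F^2 .\qquad∎$$

**Proof of Corollary 3.** By Theorem 1, $\tau_d=0$. The matrix $\hat X_g\hat X_g^T$ is a nearest positive semidefinite matrix of rank at most $d_g$ to $\hat P_g$. So $\|\hat X_g\hat X_g^T-P_g\|_F\le2\|\hat P_g-P_g\|_F$. Lemma 5.4 of Tu et al. (2016) states that, for $X$ of full column rank and $\hat X$ of the same size,

$$\min_{W\text{ orthogonal}}\|\hat XW-X\|_F^2\le\frac{\|\hat X\hat X^T-XX^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(X)^2}.$$

Apply this to each layer and use Theorem 3. ∎

**Proof of Theorem 4.** *The formula.* With $F=m^{-1}\sum_hA_h\hat Z_h$, the eigenvalue equation reads

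$$A_g\hat Y+F=2\hat Z_g\hat\Lambda .$$

Multiplying by $\hat Z_g^T$ and averaging over $g$ gives $\mathrm{sym}(\hat Y^TF)=\hat\Lambda^2$. Multiplying instead by $\hat Y^T$ and symmetrizing gives

$$\hat Y^TA_g\hat Y+\hat\Lambda^2=\hat Y^T\hat Z_g\hat\Lambda+\hat\Lambda\hat Z_g^T\hat Y .$$

Since $\hat H=\hat Y\hat Y^\dagger$, this proves (8).

*Large noise.* We have $\|P_g\|\le n\rho$ and $\alpha\le1$. Both $\check P_g$ and $P_g$ have rank at most $d$. On the event $\delta>\lambda_d/20$, the loss is therefore at most

$$Cd\big((n\rho)^2+\delta^2\big)\le\frac{Cd\,\delta^4}{\alpha^4(n\rho)^2}.$$

By (12), this event contributes at most $Cd/\alpha^4$ to the risk.

*Small noise.* Suppose $\delta\le\lambda_d/20$. Let $U$ and $\hat U$ contain the $d$ leading orthonormal eigenvectors of $M$ and $\hat M$. By Weyl's inequality, $\hat\Lambda\succeq(\lambda_d/2)I$. The remaining eigenvalues of $M$ are nonpositive, so the $\sin\Theta$ theorem of Davis and Kahan (1970) gives

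$$\|(I-UU^T)\hat U\|\le2\delta/\lambda_d\le1/10 .$$

Lemma 3 gives $\sigma_{\min}(E^TU)\ge2^{-1/2}$, and hence $\sigma_{\min}(E^T\hat U)\ge1/2$. The column space of $E^T\hat U$ is that of $\hat Y$.

Let $H$ be the orthogonal projection onto $\mathcal V$. Since $(I-H)E^TM=0$, we have $(I-H)E^T\hat U=(I-H)E^T\mathcal E\hat U\hat\Lambda^{-1}$. It follows that

$$\|\hat H-H\|_F=\sqrt2\,\|(I-H)\hat H\|_F\le\frac C{\lambda_d}\Big(\|E^T\mathcal EU\|_F+\frac{\sqrt d\,\delta^2}{\lambda_d}\Big).\tag{13}$$

Let $U_g$ be the blocks of $(O\otimes I)U$. Then

$$E^T\mathcal EU=\frac1{\sqrt m}\sum_gN_g\frac{U_g+\bar U}2,\qquad\sum_g\Big\|\frac{U_g+\bar U}2\Big\|_F^2\le d .$$

The off-diagonal parts of the $N_g$ are independent and centered, and each has expected square at most $n\rho I$. The diagonal parts are deterministic, with norm at most $\rho$. Therefore

$$\mathbb E\|E^T\mathcal EU\|_F^2\le dn\rho/m+d\rho^2.\tag{14}$$

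Finally, $P_g=HP_gH$ implies

$$\|\check P_g-P_g\|_F\le2\|A_g\|\,\|\hat H-H\|_F+\|HN_gH\|_F .$$

On the present event, $m^{-1}\sum_g\|A_g\|^2\le3(n\rho)^2$. For unit vectors $v,w$, the variance of $v^TN_gw$ is at most $2\rho$, so $\mathbb E\|HN_gH\|_F^2\le2d^2\rho+d\rho^2$. Together with (12), (13) and (14), this bounds the contribution of the event by

$$\frac C{\alpha^2}\Big(\frac{dn\rho}m+d\rho^2+\frac d{\alpha^2}\Big)+Cd^2\rho .$$

Since $\rho\le1$ and $\alpha\le1$, the theorem follows. ∎
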